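# Workload-Optimal Histograms When the Workload Is the Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

A workload-optimal histogram minimizes squared error weighted by how often each point is queried. If the workload is stored and the data is streamed, a nearly optimal histogram can be built in one pass with polylogarithmic working space. We study the reverse situation, in which the answers are available but the workload is an insertion-only log of point queries in arbitrary order.

We determine the tradeoff between passes and space, up to factors polynomial in the number of passes $p$, the number of buckets $B$, $1/\epsilon$, and the bit length of the input numbers. Suppose a log over a domain of size $N$ is read $p$ times in the same order. If $B\le 4p-2$, a deterministic algorithm finds a $(1+\epsilon)$-optimal $B$-bucket histogram in space polylogarithmic in $N$. If $B\ge 4p-1$, space $\tilde O(N^{1/(2p-1)})$ suffices. With polynomially bounded weights this much space is also necessary, even for randomized algorithms with any constant approximation factor. If the order may change between passes, the threshold becomes $B\le 2p$ and the exponent becomes $1/p$. The same bounds hold for piecewise-constant least-squares regression on unsorted streams.

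## 1 Introduction

A histogram summarizes an array by a few intervals, with one value for each interval. Query optimizers rely on histograms, and many systems tune them to the queries that are actually asked [1, 2].

Formally, a $B$-bucket histogram $\mathbf H$ cuts $[0,N)$ into at most $B$ intervals, called buckets, and is constant on each. For a signal $\mathbf A$ and a workload $w$, where $w_i$ counts the queries to position $i$, its error is
$$\|\mathbf A-\mathbf H\|_w^2=\sum_i w_i(\mathbf A[i]-\mathbf H[i])^2 .$$
The goal is to come within a factor $1+\epsilon$ of the least possible error.

For the uniform workload, dynamic programming finds the optimum [13], and one pass with polylogarithmic space gives a $(1+\epsilon)$-approximation [4, 5, 6]. Muthukrishnan, Strauss and Zheng [17] extended the streaming results to any *stored* workload. They also showed that a workload read before the signal is known must be kept almost in full. They asked whether streaming the signal differs from streaming the workload, and how well a workload can be tracked in polylogarithmic space.

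Their results leave open the case in which the signal is available and the workload streams by. This is the situation of a running database, which holds its data and answers each query as it arrives. The lower bound of [17] does not cover it, because that proof chooses the signal after the workload has been read.

The same problem arises in learning, as least-squares fitting of a step function to unsorted examples. Small coresets, which preserve the error of every step function, do not exist for general point sets [12, 19]. For $B=2$, Pham, Ta and Vu [18] obtain a $(1+\epsilon)$-approximation in $O(1/\beta)$ passes and $\tilde O(N^\beta/\epsilon^2)$ space, and hence in $O(\log N)$ passes and polylogarithmic space. Ta and Vu [21] give a one-pass algorithm with additive error. We know of no earlier tight bound for relative error and general $B$.

Our contributions are as follows. Let $M$ bound the integer data values and the total weight of the log, and let
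$$\Phi=\left(\frac{pB\log N\log M}{\epsilon}\right)^{O(1)} .$$
Put $r=2p-1$ if all $p$ passes see the same order, and $r=p$ if the order may change.

- (Streaming $w$, $B\le 2r$.) A deterministic algorithm finds a $(1+\epsilon)$-optimal $B$-bucket histogram in space $\Phi$. With a fixed order, one pass handles two buckets, two passes handle six, and each further pass adds four. For insertion-only streams and $B=2$, this replaces the $O(\log N)$ passes of [18] by one, at the price of a larger polynomial in $1/\epsilon$ and the logarithms.

- (Streaming $w$, $B>2r$.) The same algorithm works in space $N^{1/r}\Phi$. If $\mathbf A$ is stored and the output may have $K\ge B$ buckets, space $(N/K)^{1/r}\Phi$ suffices.

- (Lower bound, $B>2r$.) Every randomized $\alpha$-approximation with $K\le N/2-1$ buckets needs $\Omega((N/K)^{1/r}/r^2)$ bits, once $M\ge 20\alpha^2N^3$. This holds for a single signal that is known in advance.

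- (Independent queries.) If queries are drawn independently from an unknown distribution whose nonzero probabilities are at least $\rho$, one pass over $\tilde O(B/(\epsilon^2\rho))$ queries suffices for every $B$, with high probability. The space is polylogarithmic in $N$ and $1/\rho$.

So the two kinds of streaming do differ. For constant $B$ and polylogarithmic space, a streamed signal takes one pass, whereas a streamed workload in fixed order takes exactly $\lceil (B+2)/4\rceil$.

The exponent $1/(2p-1)$ deserves a comment. It often appears in lower bounds because $p$ passes give $2p-1$ messages between two players. For problems such as selection the true exponent is $1/p$ [7, 16]. Here an algorithm attains $1/(2p-1)$ by exploiting the repetition of the order.

Section 2 gives the model and two known tools. Section 3 presents the algorithm, and Section 4 extends it. Section 5 has the lower bound, and Section 6 lists open problems. All proofs are in the appendix.

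## 2 Preliminaries

### 2.1 Definitions

Throughout, $N,M\ge2$ and $0<\epsilon\le1$. We may assume that $1/\epsilon$ is an integer.

**Definition 1** *Log.* An *item* $(i,y,u)$ has a position $i\in[0,N)$, an integer value $y$ with $|y|\le M$, and a positive integer weight $u$. A *log* is a sequence of items of total weight at most $M$. Let
$$\operatorname{err}(\mathbf H)=\sum_{(i,y,u)}u\,(y-\mathbf H[i])^2,$$
and let $\mathrm{OPT}$ be its minimum over $B$-bucket histograms.

If $y=\mathbf A[i]$ for every item, then $\operatorname{err}(\mathbf H)=\|\mathbf A-\mathbf H\|_w^2$. The value may be looked up or may arrive as query feedback. Our main algorithm does not need $y$ to be a function of $i$.

For a set $Z$ of items, let $w(Z)$ be its total weight and let $Q(Z,h)=\sum_{Z}u(y-h)^2$. For an interval $J$, let $\operatorname{err}(J,h)=Q(Z,h)$, where $Z$ consists of the items of the log located in $J$.

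**Definition 2** *Passes.* An algorithm reads the log $p$ times and then produces its output. In the *fixed-order* model all passes use the same order, and $r=2p-1$. In the *changing-order* model each pass uses an arbitrary order, and $r=p$.

In the changing-order model our algorithm also tolerates *drift*. That is, the passes may read different logs, provided that in each pass every pair $(i,y)$ has between half and twice its total weight in the last pass. Then $\operatorname{err}$ and $\mathrm{OPT}$ refer to the last pass.

### 2.2 Lemmas from previous work

The first tool is a deterministic relative-error rank summary [3, 22]. For a set of items, let $F(t)$ be the weight at positions less than $t$, and let $G(t)$ be the weight at positions at least $t$.

**Lemma 3** *Let $0<\delta\le1$. For a stream of total weight at most $2^\Lambda$, one can maintain monotone step functions with $F\le\hat F\le(1+\delta)F$ and $G\le\hat G\le(1+\delta)G$. They have $O(\Lambda^3/\delta)$ jumps, and maintaining them takes $O(\Lambda^3/\delta)$ stored numbers and $(\Lambda/\delta)^{O(1)}$ operations per item.*

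Position $i$ is a *jump* if $\hat F(i)\ne\hat F(i+1)$ or $\hat G(i)\ne\hat G(i+1)$.

The second tool is *tree pointer jumping*. In a complete $n$-ary tree of depth $r$, each internal node points to one of its children and each leaf holds a bit. All pointers and bits are independent and uniform. Alice owns the nodes at depth $d$ if $r-d$ is even, and Bob owns the others. For $j=1,\dots,r$, the owner of depth $j$ sends the $j$th message. Bob then guesses the bit at the leaf reached by following the pointers from the root. The following bound is a standard consequence of round elimination [14, 15, 20].

**Lemma 4** *With messages of $S$ bits, Bob is correct with probability at most $1/2+r\sqrt{S/n}$.*

Short proofs of both lemmas are included in the appendix.

## 3 Algorithm

The algorithm keeps a partition of the domain into cells. A cell absorbs items for as long as their values are nearly constant. When this fails, the cell is split, both evenly and at the jumps of its rank summary, and its children start empty. Splitting cells at a threshold is familiar from adaptive partitions for counting [9].

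The danger is that a useful bucket lies hidden among the items that some cell has absorbed. We show that the cell then contains two incompatible groups of items. In $p$ identical passes, these groups make $2p-1$ alternating appearances, and each change of group forces a split. The even cuts therefore make the cell narrow. The cuts at jumps leave heavy layers of alternating values on both sides of it, and a good histogram must spend a bucket on each layer. The layers resemble the nested differences of Helmbold, Sloan and Warmuth [8].

### 3.1 Notation and Basics

The algorithm has a fan-out $n\ge2$ and a guess $E>0$ for $\mathrm{OPT}$. Set
$$L=\lceil\log_2N\rceil,\qquad \eta=\frac{\epsilon}{16},\qquad \lambda=\frac{\eta E}{B},\qquad \tau=\frac{\eta\lambda}{400L},\qquad \delta=\frac{\tau}{4pE}.$$
Note that $1/\delta=1600pBL/\eta^2$. Lemma 3 is used with this $\delta$ and with $\Lambda=\lceil\log_2(pM)\rceil$. We treat the $p$ passes as one long stream, in which copies of an item from different passes are distinct items.

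**Definition 5** *Cell tree.* A *cell* is an interval $v$ together with the set $P_v$ of items it has absorbed. Initially $[0,N)$ is cut into at most $n$ empty *live* cells of length at most $\lceil N/n\rceil$. These have depth 1. When an item $z$ arrives, let $v$ be the live cell containing its position.

- If $|v|=1$ or $\min_hQ(P_v\cup\{z\},h)\le\tau$, then $v$ absorbs $z$.
- Otherwise $v$ is *split*. Cut it into at most $n$ intervals of length at most $\lceil |v|/n\rceil$. Cut further so that each jump of the summary of $P_v$ is a singleton interval. The pieces are the children of $v$. They replace $v$ as live cells, and the child containing the position of $z$ absorbs $z$.

Let $D_v\subseteq P_v$ be the items absorbed during the last pass. For each of $P_v$ and $D_v$, the cell stores only a rank summary and the sums $\sum u$, $\sum uy$, $\sum uy^2$. Split cells are retained. Let $\mu_v$ be the weighted mean value of the final set $P_v$, or 0 if it is empty.

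**Lemma 6** *The cell tree has the following properties.*

*(a) A cell of depth $k$ has length at most $\lceil N/n^k\rceil$. In particular, non-singleton cells have depth less than $L$.*

*(b) If $|v|>1$, then $Q(P_v,\mu_v)\le\tau$.*

*(c) If $v'$ is a non-singleton child of $v$, the weight of $P_v$ in $v'$ is at most $\delta$ times the weight of $P_v$ to the left of $v'$. The same holds on the right.*

*(d) If $E\ge\mathrm{OPT}$, at most $2/\delta$ cells are split.*

Put $b=1$ if $B\le 2r$, and $b=\lceil N/n^r\rceil$ otherwise. A cell is *wide* if its length exceeds $b$.

### 3.2 Lean Histograms

The tree cannot estimate the error of every histogram. We compare against one in which every bucket is useful.

**Definition 7** *Lean histogram.* Let $\mathbf H^*$ minimize $\operatorname{err}(\mathbf H)+\lambda\cdot(\text{number of buckets of }\mathbf H)$ over histograms with at most $B$ buckets.

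If $E\ge\mathrm{OPT}$, then
$$\operatorname{err}(\mathbf H^*)\le\mathrm{OPT}+\eta E\le 2E. \tag{1}$$
Even with drift, the error of $\mathbf H^*$ summed over all passes is then at most $4pE=\tau/\delta$.

**Lemma 8** *Let $E\ge\mathrm{OPT}$. Let $v'$ be a non-singleton child of $v$, and let $Z\subseteq P_v$ be a nonempty set of items located in $v'$. On each side of $v'$ there is a position $a\in v$ with $Q(Z,\mathbf H^*[a])\le9\tau$.*

The next lemma is the core of the paper. It says that a bucket of $\mathbf H^*$ that is buried among the items of a wide cell has a height close to that cell's mean.

**Lemma 9** *Let $E\ge\mathrm{OPT}$. Let $v$ be a wide cell, and let $F,G$ be the rank functions of $D_v$. Every bucket $[s,t)$ of $\mathbf H^*$, with height $h$, satisfies*
$$\min\{F(t),G(s)\}\,(h-\mu_v)^2\le128E .$$

### 3.3 Histogram extracted from the cell tree

An interval *cuts* a cell if it meets the cell but does not contain it.

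**Definition 10** *Score.* For $J=[s,t)$ and the summary $\hat F,\hat G$ of $D_v$, put
$$\hat W_v(J)=\min\left\{\hat F(t)-\frac{\hat F(s)}{1+\delta},\ \ \hat G(s)-\frac{\hat G(t)}{1+\delta}\right\}.$$
With sums taken over all cells, live or split, define
$$U(J,h)=\sum_{v\subseteq J}Q(D_v,h)+\sum_{v\text{ cut by }J}\left[(1+\eta)\hat W_v(J)(h-\mu_v)^2+\frac{2\tau}{\eta}\right].$$
The *score* of a histogram is the sum of $U$ over its buckets.

The score never underestimates the error, and it is accurate for $\mathbf H^*$.

**Lemma 11** *(a) For all $E$, $J$ and $h$, we have $U(J,h)\ge\operatorname{err}(J,h)$.*

*(b) Let $E\ge\mathrm{OPT}$. If $J$ lies in a bucket of $\mathbf H^*$ with height $h$ and cuts only wide cells, then $U(J,h)\le(1+\eta)^2\operatorname{err}(J,h)+\lambda$.*

**Lemma 12** *If the cell tree occupies $S$ bits, a $B$-bucket histogram of least score can be found in space $S\Phi$ and time $(S\Phi)^{O(1)}$.*

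### 3.4 Main Result, Streaming Workload

**Theorem 13** *In either model of Definition 2, a deterministic $p$-pass algorithm outputs a $B$-bucket histogram $\mathbf H$ with $\operatorname{err}(\mathbf H)\le(1+\epsilon)\mathrm{OPT}$. Its space is*
$$\Phi\quad\text{if }B\le2r,\qquad\qquad N^{1/r}\,\Phi\quad\text{if }B>2r .$$
*It takes time $\Phi$ per item, plus total time polynomial in its space bound. In the changing-order model the guarantee also holds with drift.*

## 4 Extra Buckets and Independent Queries

When the signal is stored, narrow cells can simply be copied into the output. This trades buckets for space.

**Theorem 14** *Suppose that $y=\mathbf A[i]$ for every item, that the algorithm has read-only access to $\mathbf A$, and that $B\le K\le N$. A deterministic $p$-pass algorithm with working space $(N/K)^{1/r}\Phi$ outputs a histogram with at most $K$ buckets and error at most $(1+\epsilon)\mathrm{OPT}$.*

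When queries are independent, consecutive stretches of one stream can play the role of passes.

**Theorem 15** *Let $\mathbf A$ be an integer signal bounded by $M$. Suppose queries are drawn independently from an unknown distribution $\pi$ whose nonzero probabilities are at least a known $\rho$, and each arrives with its answer. Let $0<\beta<1$. There is a one-pass algorithm that reads*
$$T=O\!\left(\frac{B}{\epsilon^2\rho}\log\frac{NB}{\beta}\right)$$
*queries and uses space $(B\log N\log(MT)/\epsilon)^{O(1)}$. With probability at least $1-\beta$, it outputs a $B$-bucket histogram that is $(1+\epsilon)$-optimal for the workload $\pi$.*

## 5 Lower Bounds

The alternating layers that limit the algorithm can be realized by an actual log. We lay out the leaves of a pointer-jumping tree from left to right. Each player queries the leaves that agree with that player's own pointers. Alice queries zeros of the signal and Bob queries ones. The two sets of leaves meet only at the target leaf, and they form $r$ alternating layers on each side of it.

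**Theorem 16** *Let $K\ge B\ge2r+1$ and $N\ge2K+2$. Let $\alpha\ge1$ be an integer and let $M\ge20\alpha^2N^3$. Suppose a randomized $p$-pass algorithm outputs, on every log and with probability at least $2/3$, a histogram with at most $K$ buckets and error at most $\alpha\,\mathrm{OPT}$. Then it uses at least*
$$\frac1{36r^2}\left\lfloor\left(\frac N{2K+2}\right)^{1/r}\right\rfloor$$
*bits. This holds even if $\mathbf A[i]=i\bmod2$, every position is queried, and there is no drift.*

**Corollary 17** *Fix $\epsilon$, let $M=N^4$, and consider finding a $(1+\epsilon)$-optimal $B$-bucket histogram in space $(\log N)^{O(1)}$. For constant $B$, the least number of passes is $\lceil(B+2)/4\rceil$ in the fixed-order model and $\lceil B/2\rceil$ in the changing-order model. For $B\le(\log N)^{O(1)}$, in both models, $\Theta(\min\{B,\log N/\log\log N\})$ passes are necessary and sufficient.*

## 6 Concluding Remarks

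For insertion-only logs of point queries, we have found the exact number of buckets that $p$ passes support in polylogarithmic space, and the exact exponent of $N$ beyond that number. Neither randomization nor a larger constant approximation factor changes these answers.

We have not optimized the polynomial $\Phi$, and the right dependence on $B$ and $\epsilon$ is open. Our algorithm does not handle deletions from the log. Lemma 9 uses the fact that two groups of items suffice to rule out a constant fit. Piecewise polynomials need more groups, and it would be interesting to find their thresholds and exponents. The same questions can be asked for range queries and for higher dimensions.

## A Appendix: Proofs

**Proof of Lemma 3.** We treat $F$, as $G$ is symmetric. Group the items as in a binary counter, with at most one block of $2^k$ items for each $k\le\Lambda$. A block of one item stores its exact rank function. When two blocks merge, add their functions and round each value up to $\lceil\log_2(2\Lambda/\delta)\rceil+1$ significant bits.

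Rounding preserves monotonicity and multiplies a value by at most $1+\delta/(2\Lambda)$. An item takes part in at most $\Lambda$ merges, so the total factor is at most $e^{\delta/2}\le1+\delta$. A rounded function takes $O(\Lambda^2/\delta)$ values. Let $\hat F$ be the sum of the functions of the current blocks. ∎

**Proof of Lemma 4.** We use induction on $r$. For $r=0$, Bob guesses Alice's bit with no communication and is correct with probability $1/2$.

Let $r\ge1$, and fix the coins of the protocol. The first speaker does not own the root. Let $X_1,\dots,X_n$ be that player's inputs in the $n$ subtrees, and let $\Pi$ be the first message. The $X_i$ are independent, so $\sum_iI(X_i;\Pi)\le S$. By Pinsker's inequality and concavity, the total variation distance between the law of $(X_i,\Pi)$ and the product of its marginals is at most $\sqrt{S/n}$ on average over $i$.

Given an instance of depth $r-1$, the players publicly sample a uniform root pointer $i$ and, independently, a message $\Pi$ from its marginal law. They place their instance in subtree $i$. The first speaker privately samples the other $X_j$ conditioned on $(X_i,\Pi)$, choosing arbitrarily if that pair is impossible. The other player fills in the other subtrees uniformly.

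The inputs and first message are now within distance $\sqrt{S/n}$ of their true joint law. The remaining $r-1$ messages have the speakers required for depth $r-1$. Running them solves the smaller instance with a loss of at most $\sqrt{S/n}$ in success probability. ∎

**Proof of Lemma 6.** Part (a) follows from $\lceil\lceil N/n^k\rceil/n\rceil=\lceil N/n^{k+1}\rceil$ and $n\ge2$. Part (b) follows from the absorption rule, since the mean minimizes $Q$.

For (c), let $v'=[s,t)$, and let $F$ be the rank function of $P_v$. The interval $v'$ contains no jump, so
$$F(t)\le\hat F(t)=\hat F(s)\le(1+\delta)F(s).$$
Hence $F(t)-F(s)\le\delta F(s)$. The right side is handled by $G$ in the same way.

For (d), fix an optimal histogram. Its error over all passes is at most $2pE$. Suppose a split cell $v$ lies inside one of its buckets, and let $z$ be the item that caused the split. The histogram has error more than $\tau$ on $P_v\cup\{z\}$. Each item is absorbed once and causes at most one split, so it lies in at most two such sets. There are therefore at most $4pE/\tau=1/\delta$ such cells.

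Every other split cell straddles a bucket boundary. The cells straddling one boundary are nested and are not singletons, so there are fewer than $L$ of them. This adds at most $BL\le1/\delta$ cells. ∎

**Proof of Lemma 8.** Let $R$ be the set of items of $P_v$ on the chosen side of $v'$. By Lemma 6(c), $w(R)\ge w(Z)/\delta>0$. The error of $\mathbf H^*$ on $R$ is at most $\tau/\delta$, and $Q(R,\mu_v)\le\tau$. By the triangle inequality,
$$\Big(\sum_{R}u\,(\mathbf H^*[i]-\mu_v)^2\Big)^{1/2}\le\sqrt{\tau/\delta}+\sqrt\tau\le2\sqrt{\tau/\delta}.$$
So some item of $R$ has a position $a$ with $w(R)(\mathbf H^*[a]-\mu_v)^2\le4\tau/\delta$. It follows that $w(Z)(\mathbf H^*[a]-\mu_v)^2\le4\tau$. Since $Q(Z,\mu_v)\le\tau$, the triangle inequality gives $\sqrt{Q(Z,\mathbf H^*[a])}\le3\sqrt\tau$. ∎

**Proof of Lemma 9.** Write $\mu=\mu_v$ and $W=\min\{F(t),G(s)\}$, and suppose that $W(h-\mu)^2>128E$.

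*Step 1: a bucket hidden inside $v$.* The items of $D_v$ at positions less than $t$ weigh at least $W$. By (1) and Lemma 6(b), they satisfy
$$\sum u\,(\mathbf H^*[i]-\mu)^2\le(\sqrt{2E}+\sqrt\tau)^2\le8E .$$
So one of them has a position $a$ with $|\mathbf H^*[a]-\mu|<|h-\mu|/4$. This position is not in $[s,t)$, so $a<s$. Symmetrically, there is $a'\in v$ with $a'\ge t$ and $|\mathbf H^*[a']-\mu|<|h-\mu|/4$.

Among the buckets that meet $[a,a']$, let $I$ be one whose height $g$ is farthest from $\mu$. Put $\Delta=|g-\mu|\ge|h-\mu|$. Call a real number $x$ *near* if $|x-\mu|<\Delta/4$, and *far* otherwise. Then $\mathbf H^*[a]$ and $\mathbf H^*[a']$ are near, and $g$ is far. Hence $I$ lies strictly between $a$ and $a'$, inside $v$.

*Step 2: witnesses.* Consider an item of any pass that is located in $v$.

- It is *inner* if $|y-\mu|\le\Delta/8$. Its *mass* is then $u\Delta^2/64$.
- It is *outer* if $|y-\mu|\ge\Delta/2$. Its *mass* is then $u(y-\mu)^2/4$.

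A *near witness* is a set of inner items of total mass more than $9\tau$. A *far witness* is such a set of outer items. An inner item contributes at least its mass to $Q(\cdot,x)$ when $x$ is far, and an outer item does so when $x$ is near. Therefore:
$$\text{if }Z\text{ is a near (far) witness and }Q(Z,x)\le9\tau,\text{ then }x\text{ is near (far).}\tag{2}$$

Both kinds of mass are plentiful in the last pass. First, $w(D_v)\Delta^2/64>2E$. The items of $D_v$ that are not inner contribute at most $Q(D_v,\mu)\le\tau$ to the left side. So the inner items of $D_v$ have mass more than $2E-\tau>18L\tau$.

Next, let $Z_I$ be the set of last-pass items located in $I$. The bucket just to the left of $I$ meets $[a,a']$, so its height $g'$ satisfies $|g-g'|\le2\Delta$. Extending that bucket over $I$ saves one bucket. Since $\mathbf H^*$ is lean, this raises the error by at least $\lambda$. In particular $Z_I$ is nonempty, and $g$ is its mean by minimality. The rise is then exactly $w(Z_I)(g-g')^2$, so
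$$w(Z_I)\Delta^2\ge\lambda/4 .$$
Now $Q(Z_I,\mu)\ge w(Z_I)\Delta^2$, and the items that are not outer contribute at most $w(Z_I)\Delta^2/4$ to $Q(Z_I,\mu)$. So the outer items of $Z_I$ have mass at least $\frac14\cdot\frac34\cdot\frac\lambda4=\frac{3\lambda}{64}>18L\tau$.

*Step 3: alternation in time.* Call $v$ and its ancestors the *chain*. It has fewer than $L$ cells, none of them a singleton. Up to the arrival of the last item of $D_v$, every item located in $v$ is absorbed by a chain cell, and later items go to the same or deeper cells.

We claim that there are witnesses $Z_1,\dots,Z_r$ such that:

- they alternate in kind, and each arrives entirely before the next;
- each $Z_j$ is absorbed by a single chain cell $v_j$;
- $Z_r$ is a near witness, and $v_r=v$.

Consider first the changing-order model. Let $Z_p$ be the set of inner items of $D_v$. The kind of an item and its mass per unit weight depend only on $(i,y)$. So even with drift, each pass $j<p$ has inner mass and outer mass both greater than $9L\tau$. Each of these is divided among fewer than $L$ chain cells. Hence pass $j$ supplies a witness $Z_j$ of whichever kind is required.

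Now consider the fixed-order model. If $p=1$, the inner items of $D_v$ suffice, so let $p\ge2$. Each proper ancestor of $v$ was split by one item in some pass. Mark the place in the log just before that item. The marks cut the log into at most $L$ *segments*. Up to the last item of $D_v$, all items located in $v$ that come from one copy of one segment are absorbed by the same chain cell.

By Step 2, some segment contains a near witness $X$ whose last-pass copy lies in $D_v$, and some segment contains a far witness $Y$. These segments are different. Otherwise one chain cell would absorb the first copies of both, and by Lemma 6(b) and (2) its mean would be both near and far. Thus a whole copy of $Y$ arrives between any two consecutive copies of $X$. The sequence
$$X,\,Y,\,X,\,\dots,\,Y,\,X$$
has $2p-1=r$ terms and ends in $D_v$. This proves the claim.

*Step 4: alternation in space.* By Lemma 6(b) and (2), the means $\mu_{v_1},\dots,\mu_{v_r}$ alternate between near and far. Consecutive cells are therefore distinct, and
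$$v_1\supsetneq v_2\supsetneq\dots\supsetneq v_r=v .$$
So $v$ has depth at least $r$ and length at most $\lceil N/n^r\rceil$. If $B>2r$, this contradicts the assumption that $v$ is wide.

Suppose that $B\le2r$. For each $j<r$, apply Lemma 8 to $v_j$, the child of $v_j$ containing $v$, and $Z_j$. This gives positions $a_j,a_j'\in v_j$ on the two sides of that child. By (2), the values of $\mathbf H^*$ at both positions are of the same kind as $Z_j$. For any $i\in I$ we now have
$$a_1<\dots<a_{r-1}<a<i<a'<a'_{r-1}<\dots<a'_1 .$$
Along these $2r+1$ positions, $\mathbf H^*$ alternates between near and far. So it has at least $2r+1>B$ buckets, a contradiction. ∎

**Proof of Lemma 11.** The sets $D_v$ partition the last pass, and a cell contained in $J=[s,t)$ contributes its exact error. Let $v$ be cut by $J$, so that $|v|>1$. Let $Z$ be the part of $D_v$ located in $J$. Since $w(Z)=F(t)-F(s)=G(s)-G(t)$, Lemma 3 gives
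$$w(Z)\le\hat W_v(J)\le w(Z)+2\delta\min\{F(t),G(s)\}.\tag{3}$$
We have $Q(Z,\mu_v)\le\tau$, and $(x+x')^2\le(1+\eta)x^2+(2/\eta)x'^2$ for all real $x,x'$. Hence
$$Q(Z,h)\le(1+\eta)\,w(Z)(h-\mu_v)^2+2\tau/\eta,\tag{4}$$
$$w(Z)(h-\mu_v)^2\le(1+\eta)\,Q(Z,h)+2\tau/\eta.\tag{5}$$
Part (a) follows from (3) and (4).

For (b), shrinking an interval does not increase $\min\{F(t),G(s)\}$, so the bound of Lemma 9 holds for $J$. By (3) and (5), the term of $v$ in $U(J,h)$ is at most
$$(1+\eta)\left[(1+\eta)Q(Z,h)+\frac{2\tau}{\eta}+256\,\delta E\right]+\frac{2\tau}\eta\ \le\ (1+\eta)^2Q(Z,h)+\frac{134\,\tau}{\eta},$$
where we used $256\,\delta E\le64\tau$. Each cut cell straddles an endpoint of $J$, so there are fewer than $2L$ of them. Finally, $268L\tau/\eta\le\lambda$. ∎

**Proof of Lemma 12.** Mark the first and last positions of each cell, and each jump of the summary of each $D_v$. Call a boundary $t\in\{0,\dots,N\}$ *pinned* if $t-1$ or $t$ is marked. The other boundaries form maximal runs of consecutive integers. As $t$ varies within a run, every $\hat F(t)$ and $\hat G(t)$ is constant. Also, each cell stays to the left of $t$, stays to the right of $t$, or keeps straddling $t$.

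Move each unpinned boundary of a histogram to the first member of its run. Each bucket either keeps its score or disappears, and scores are nonnegative. So it suffices to consider $O(S)$ candidate boundaries.

For a candidate interval $J$, the function $U(J,\cdot)$ is a nonnegative polynomial of degree at most two, which we minimize exactly. The usual dynamic program over the number of buckets and the last boundary [13] has $O(BS)$ entries. Each entry is a sum of at most $B$ such minima. Each minimum involves the means of fewer than $2L$ cells, so all entries are rationals of $\Phi$ bits. ∎

**Proof of Theorem 13.** Take $n=2$ if $B\le2r$, and $n=\lceil N^{1/r}\rceil$ otherwise. In both cases $b=1$, so every cell that can be cut is wide.

Build one cell tree, in parallel, for each power of two $E$ in $[1/4,2M^3]$. Discard a tree as soon as it needs more than $2/\delta$ splits. A tree then has at most $n+(2/\delta)(n+O(\Lambda^3/\delta))$ cells, each storing $O(\Lambda^3/\delta)$ numbers. After the last pass, apply Lemma 12 to each surviving tree and take the histogram $\mathbf H$ of least score overall. The bounds on space and time follow.

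By Lemma 11(a), $\operatorname{err}(\mathbf H)$ is at most this least score. Any tree with $E\ge\mathrm{OPT}$ survives, by Lemma 6(d). By Lemma 11(b) and (1), the score of $\mathbf H^*$ in that tree is at most
$$(1+\eta)^2(\mathrm{OPT}+\eta E)+B\lambda\le\mathrm{OPT}+8\eta E.\tag{6}$$

If $\mathrm{OPT}>0$, some optimal bucket contains two different integer values, so $1/2\le\mathrm{OPT}\le M^3$. Some guess then satisfies $\mathrm{OPT}\le E\le2\,\mathrm{OPT}$, and (6) is at most $(1+\epsilon)\mathrm{OPT}$.

If $\mathrm{OPT}=0$, the guess $E=1/4$ gives a score below $1/4$. Whenever the least score is below $1/4$, every item has $|y-\mathbf H[i]|<1/2$. In that event the algorithm rounds the heights to the nearest integers, which gives error zero. ∎

**Proof of Theorem 14.** If $B\le2r$ or $K<2B$, use Theorem 13. Otherwise put $b_0=\lfloor K/B\rfloor-1\ge K/(3B)$ and $n=\max\{2,\lceil(N/b_0)^{1/r}\rceil\}$. Then $b\le b_0$, and the trees fit in the stated space.

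A *patched histogram* copies $\mathbf A$ on at most $B$ disjoint non-wide cells, called patches, and covers the rest with at most $B$ ordinary buckets. It has at most $B+Bb_0\le K$ buckets. Its score is the sum of $U$ over the ordinary buckets, which bounds its error by Lemma 11(a). Endpoints of patches are pinned, so the dynamic program of Lemma 12, with a second counter for patches, minimizes this score.

Let $E\ge\mathrm{OPT}$. The maximal non-wide cells are disjoint. Make a patch of each one that straddles a boundary of $\mathbf H^*$. What remains of each bucket is an interval $J$, possibly empty. A maximal non-wide cell that meets $J$ is not a patch. It therefore straddles no boundary and meets no patch, so it lies inside $J$. Thus $J$ cuts only wide cells.

By Lemma 11(b), the score of this patched histogram obeys (6). We conclude as in Theorem 13. ∎

**Proof of Theorem 15.** Put $p=\lceil B/2\rceil$ and $\gamma=\epsilon/10$. Read $p$ consecutive blocks of
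$$m=\lceil3\gamma^{-2}\rho^{-1}\ln(2Np/\beta)\rceil$$
queries each. By the Chernoff and union bounds, with probability at least $1-\beta$ every position $i$ occurs $(1\pm\gamma)m\pi_i$ times in every block. The blocks then satisfy the drift condition.

Treat the blocks as passes in the changing-order model, where $B\le2r$. Apply Theorem 13 with accuracy $\epsilon/2$ and bound $\max\{M,m\}$. Under $\pi$, the output is within a factor $(1+\epsilon/2)(1+\gamma)/(1-\gamma)\le1+\epsilon$ of the optimum. ∎

**Proof of Theorem 16.** Let $n=\lfloor(N/(2K+2))^{1/r}\rfloor$, and take an instance of tree pointer jumping with target leaf $\ell^*$. Give the leaves, from left to right, consecutive blocks of $2K+2$ positions. Let $\mathbf A[i]=i\bmod2$. A leaf *agrees* with a player if its path from the root follows that player's pointer at every internal node that the player owns. Put
$$W_1=5\alpha N,\qquad W_0=5\alpha\big(N+(K+1)W_1\big).$$
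The log has two parts.

- Alice queries every position with weight 1. For each leaf that agrees with her and holds bit 1, she also queries the even positions of its block with weight $W_0$.
- For each leaf that agrees with him, Bob queries the odd positions of its block with weight $W_1$.

Each part depends only on its owner's input. The total weight is at most $20\alpha^2N^3$.

The path to any leaf other than $\ell^*$ leaves the target path at a node of some depth $d<r$, to the left or to the right. Grouping leaves by depth and side gives at most $2r$ intervals. No leaf in such an interval agrees with the owner of depth $d$. Give the interval height 1 if that owner is Alice, and height 0 otherwise. Then only the queries of weight 1 incur error there.

Use one more bucket for $\ell^*$, and attach any unused positions to the last bucket. This takes at most $2r+1\le B$ buckets. If the target bit is 0, height 1 on $\ell^*$ shows that $\mathrm{OPT}\le N$. If it is 1, height 0 shows that $\mathrm{OPT}\le N+(K+1)W_1$.

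Given a correct output $\mathbf H$, Bob answers 0 exactly when $\mathbf H[i]>1/2$ at every position that he queried. This answer is right:

- Suppose the bit is 0. A position of Bob's with $\mathbf H[i]\le1/2$ would cost at least $W_1/4>\alpha\,\mathrm{OPT}$. So Bob answers 0.
- Suppose the bit is 1 and Bob answers 0. Two of the $K+1$ odd positions in the block of $\ell^*$ share a bucket, whose height exceeds $1/2$. An even position between them costs more than $W_0/4>\alpha\,\mathrm{OPT}$, a contradiction.

The players simulate an $S$-bit algorithm by passing its memory. In the fixed-order model, Alice's part comes first in every pass. This gives $2p-1=r$ messages, starting with Alice, who owns depth 1 because $r$ is odd. In the changing-order model, pass $j$ begins with the part of the owner of depth $j$. The player who ends one pass then begins the next, and there are $p=r$ messages. In both cases Bob ends the last pass and obtains $\mathbf H$.

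Lemma 4 now gives $2/3\le1/2+r\sqrt{S/n}$, that is, $S\ge n/(36r^2)$. ∎

**Proof of Corollary 17.** Theorem 13 gives polylogarithmic space as soon as $B\le2r$ or $r\ge\log N/\log\log N$. Conversely, suppose that $B>2r$ and the space is polylogarithmic. Theorem 16, with $\alpha=2$ and $K=B$, shows that $(N/(2B+2))^{1/r}\le(\log N)^{O(1)}$. Hence $r=\Omega(\log N/\log\log N)$, with a constant that depends on the exponents of the logarithms. For constant $B$ this is impossible, so $B\le2r$ is necessary. Solving $B\le2r$ for $p$ gives the stated values. ∎
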